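# Contrastive learning of Markov processes without mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal contrastive learning is often run on a single recording, with the other frames of that recording as negatives. Existing guarantees require independent negatives or a process that forgets its past quickly. We show that neither is needed.

Our main result is a decoupling inequality for Markov chains: given the unordered frames, the observed transitions obey nearly the same exponential bounds as independent draws. The error is governed by how confidently the true kernel can match frames to their successors. The chain may be started out of equilibrium, and may be metastable, periodic or reducible.

As a consequence, if the pointwise mutual information of consecutive frames is at most $\log B$, then InfoNCE over a class $\mathcal H$ containing the true critic learns the transition kernel along a trajectory of length $n$ with squared error $O((\log|\mathcal H|+B\log^2 n)/n)$. This is optimal up to logarithms, even among chains that mix exactly in two steps. The results extend to unbounded information, to Langevin diffusions with non-convex potentials, and to other contrastive losses.

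## 1 Introduction

A standard way to learn from an unlabeled time series is to show a model one frame and ask it to pick the next frame out of a list. The wrong answers are usually other frames of the same series (Hyvärinen and Morioka, 2017; van den Oord et al., 2018). This requires no likelihood and no hand-designed noise distribution.

Liu, Ravikumar and Risteski (2021) began the finite-sample theory of such tasks for diffusions. They showed that a small contrastive loss yields an estimate of the transition kernel. Two hypotheses separate their result from practice. First, the process is stationary and strongly mixing, which they ensure through a strongly convex potential. Second, the negatives are fresh samples from a known density that is within a constant factor of every transition density. Molecular and neural recordings, however, are often much shorter than their mixing time, and such a density fails to exist even for the Ornstein–Uhlenbeck process.

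Removing both hypotheses at once is the difficulty. Likelihood methods avoid mixing through martingale arguments. With negatives from the trajectory, the loss at time $t$ depends on the entire past and future, and these arguments no longer apply. The empirical loss also need not approach its stationary expectation.

We take a different route and condition on the unordered frames. The negatives are then fixed, and only the order of the frames is random. We prove that this random order satisfies nearly the exponential inequalities that would hold if each frame chose its successor independently. The proof compares the trajectory with a Markov chain run on a random forest.

The resulting guarantees contain no mixing time. In the worst case, the required length is instead the exponential of the information that one frame carries about the next.

## 2 Related Work

The closest work is Liu et al. (2021). They analyze a binary task with square loss by the blocking method of Yu (1994), and their bound requires a trajectory length of order $\epsilon^{-3}$ for generalization gap $\epsilon$. They also ask about other losses and other contrast distributions. Xu (2026) gives nonparametric rates for a contrastive estimator of Markov kernels, and treats trajectories under geometric $\beta$-mixing.

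Ma and Collins (2018) and Whiteley (2026) analyze ranking losses with independent data. Hyvärinen and Morioka (2017) use negatives from the same series and prove identifiability in the infinite-data limit. Gulati and Nemenman (2026) study how within-trajectory negatives change the learned features. We know of no earlier finite-sample guarantee for such negatives that dispenses with mixing.

Learning with little or no mixing is understood for other objectives, including least squares (Simchowitz et al., 2018; Ziemann and Tu, 2022) and estimation of finite chains (*Mixing-Agnostic Estimation of Markov Chains*, 2026). For independent data, exponential-in-information sample sizes appear in importance sampling (Chatterjee and Diaconis, 2018) and in estimating mutual information (McAllester and Stratos, 2020).

Several ingredients of our proof are classical. Conditioning a chain on its counts goes back to Whittle (1955), and Sei and Yano (2024) use permutation likelihoods to remove unknown marginals. We use the permanent bound of Bregman (1973), extended to weighted matrices as in Soules (2003), and the matrix-tree theorem (Tutte, 1948). Related estimates are known for Hamiltonian cycles in dense graphs (Cuckler and Kahn, 2009) and for permanents of low-rank matrices (Anari et al., 2021). The new step is the comparison with forests, which requires no connectivity or rank assumption.

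## 3 Main Results

Throughout, $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$.

### 3.1 Setup

Let $P$ be a Markov kernel on a standard Borel space $\mathcal X$, with an invariant probability measure $\pi$. Assume that
$$P(x,dy)=k(x,y)\,\pi(dy).$$
Thus $\int k(x,y)\pi(dy)=1$ for all $x$, and $\int k(x,y)\pi(dx)=1$ for almost all $y$. The function $h^*=\log k$ is the pointwise mutual information. The learner knows neither $k$ nor $\pi$.

We observe one trajectory $X_0,\dots,X_n$, with $n\ge2$, where $X_0$ has a density $p_0$ with respect to $\pi$. A deterministic start $x$ is covered by discarding the first frame, which gives $p_0=k(x,\cdot)$. We do not assume irreducibility or reversibility.

#### 3.1.1 Contrastive learning task

The index $t\in\{0,\dots,n-1\}$ denotes an *anchor* and $s\in\{1,\dots,n\}$ a *candidate* successor. A *critic* is a measurable function $h:\mathcal X^2\to[-\infty,\infty)$. Its predictions and InfoNCE loss are
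$$\Pi_h(t,s)=\frac{e^{h(X_t,X_s)}}{\sum_{s'}e^{h(X_t,X_{s'})}},\qquad L(h)=-\frac1n\sum_t\log\Pi_h(t,t+1).$$
A softmax whose scores are all $-\infty$ is taken to be uniform. We set $L(h)=\infty$ if some observed transition has score $-\infty$.

The *learned kernel* at $X_t$ is $\sum_s\Pi_h(t,s)\delta_{X_s}$. For a test function $g:\mathcal X^2\to[0,1]$, write $Pg(x)=\int g(x,y)P(x,dy)$. Fix any probability distribution $\nu$ on a jointly measurable family of test functions. We measure two errors:
$$\mathrm{Err}_{\rm ker}(h)=\frac1n\sum_t\int\Big(\sum_s\Pi_h(t,s)g(X_t,X_s)-Pg(X_t)\Big)^2\nu(dg),$$
$$\mathrm{Err}_{\rm cr}(h)=\frac1n\sum_t\inf_{a\in\mathbb R}\int\min\{1,(h(X_t,y)-h^*(X_t,y)-a)^2\}\,P(X_t,dy).$$

The first compares the learned and true kernels. With random Fourier features it is, up to a constant factor, the squared maximum mean discrepancy for a Gaussian kernel of any bandwidth. The second tests the critic on fresh successors, up to the offset that the loss cannot see. Both average over visited anchors, since a slow chain may never reach the rest of the space.

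### 3.2 Characterizing the Optimum given the Frames

Fix a measurable *clipping level* $m:\mathcal X\to[1,\infty)$ and set
$$k_m(x,y)=\min\{k(x,y),m(x),m(y)\},\qquad h_m=\log k_m .$$
Every result holds for each choice of $m$. On a first reading, one may assume $k\le B$ and take $m\equiv B$, so that $h_m=h^*$.

The role of the population optimum is played by two matrices:
$$Q(t,s)=\frac{k_m(X_t,X_s)}{\sum_{s'}k_m(X_t,X_{s'})},\qquad Q'(t,s)=\frac{k_m(X_t,X_s)}{\sum_{t'}k_m(X_{t'},X_s)} .$$
The first, which equals $\Pi_{h_m}$, guesses successors. The second guesses predecessors. Define
$$N=\sum_t\max_sQ(t,s)+\sum_s\max_tQ'(t,s),$$
$$K=\#\{t:k(X_t,X_{t+1})>k_m(X_t,X_{t+1})\},$$
$$\Lambda=\log\big(2n\max\{p_0(X_0),m(X_0),\dots,m(X_n)\}\big),\qquad \Gamma=(N+K)\Lambda .$$
Here $N\in[2,2n]$ is the total confidence of the two guesses, and $K$ counts the *clipped* transitions. The quantity $\Gamma$ will be the entire price of dependence.

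**Definition 1.** A matrix $W=(W(t,s))$, depending measurably on the trajectory, is *order-blind* if permuting $X_1,\dots,X_{n-1}$ permutes its rows and columns in the same way.

The matrices $\Pi_h$, $Q$ and $Q'$ are order-blind. So are scores computed with an encoder fitted to the unordered frames, however complex that encoder is.

### 3.3 Statement of main results

**Decoupling.** Let $\varphi(w)=(w-1)+\frac14(w-1)^2$.

**Theorem 1.** *For every nonnegative order-blind matrix $W$, with probability at least $1-\delta$,*
$$\sum_t\log W(t,t+1)\le\sum_{t,s}Q(t,s)\varphi(W(t,s))+25\,\Gamma+\log\frac1\delta .$$
*The same holds with $Q'$ in place of $Q$.*

If each anchor $t$ drew its successor independently from $Q(t,\cdot)$, Chernoff's method would give this inequality with $w-1$ in place of $\varphi(w)$ and without $\Gamma$.

**Guarantees for the learned kernel.**

**Theorem 2.** *Let $\mathcal H$ be a finite class of critics. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*
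$$\mathrm{Err}_{\rm ker}(h)+\mathrm{Err}_{\rm cr}(h)\lesssim\big(L(h)-L(h_m)\big)_++\frac{\Gamma+\log(|\mathcal H|/\delta)}n .$$

The critics need not be bounded or close to the truth. If $\mathcal H$ contains $h_m$, up to an additive function of the anchor, the first term vanishes for a minimizer $\hat h$ of $L$. For an infinite class, $|\mathcal H|$ may be replaced by its covering number at radius $1/n$ in the supremum norm. Indeed, such a perturbation changes the loss and both errors by $O(1/n)$.

**Sample complexity bounds.** For a measurable set $V\subseteq\mathcal X$, let $\mathrm{vol}(V)=\int_Vm\,d\pi$, and let $n_{\rm out}$ be the number of frames outside $V$.

**Theorem 3.** *For each fixed $V$, with probability at least $1-\delta$,*
$$N\le4\,\mathrm{vol}(V)(1+\log n)+2n_{\rm out}+2K+\Lambda+2\log(2/\delta).$$

On a countable space, the choice $m(x)=1/\pi(x)$ gives $K=0$ and $\mathrm{vol}(V)=|V|$. So only the size of a region containing the trajectory matters. The choice $m\equiv B$, $V=\mathcal X$ gives the following directly.

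**Corollary 1.** *Let $1\le B\le n$ and $p_0\le B$, and suppose $\min\{h^*,\log B\}\in\mathcal H$. With probability at least $1-\delta$,*
$$\mathrm{Err}_{\rm ker}(\hat h)+\mathrm{Err}_{\rm cr}(\hat h)\lesssim\frac{\log|\mathcal H|+\big(B\log n+K+\log(1/\delta)\big)\log n}{n}.$$
*If $k\le B$, then $K=0$. For a stationary chain, $\mathbb EK/n=\Pr(h^*(X_0,X_1)>\log B)$.*

The condition $k\le2$ already allows infinite mixing time. When $h^*(X_0,X_1)$ concentrates around its mean $I$, the corollary shows that slightly more than $e^I$ frames suffice. For example, take the isotropic Ornstein–Uhlenbeck process in $\mathbb R^d$ at a fixed lag. Then $h^*(X_0,X_1)$ is a sum of $d$ independent, identically distributed terms with exponential tails. For fixed $a>0$, $B=e^{(1+a)I}$ and $n=\lceil e^{(1+2a)I}\rceil$, both errors tend to zero in probability as $d\to\infty$, provided $\log|\mathcal H|=o(n)$.

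The next result concerns the diffusion studied by Liu et al. (2021), with convexity and stationarity removed.

**Corollary 2.** *Let $dx_u=-\nabla f(x_u)du+\sqrt2\,dB_u$ in $\mathbb R^d$, where $(B_u)$ is a Brownian motion, $f$ is smooth, $\|\nabla^2f\|\le L_0$ and $\int e^{-f}=1$. Start anywhere and observe $X_t=x_{(t+1)\eta}$, where $\eta\le1/L_0$. Suppose $h^*\in\mathcal H$. Fix a bounded set $V$ of Lebesgue measure $|V|$, and put*
$$\Lambda_V=\log(2n)+\tfrac d2\log(C/\eta)+\sup_Vf .$$
*With probability at least $1-\delta$, if all frames lie in $V$, then*
$$\mathrm{Err}_{\rm ker}(\hat h)+\mathrm{Err}_{\rm cr}(\hat h)\lesssim\frac{\log|\mathcal H|+\Lambda_V\big((C/\eta)^{d/2}|V|\log n+\Lambda_V+\log(1/\delta)\big)}n .$$

Energy barriers inside $V$ enter this bound polynomially, whereas they can enter the mixing time exponentially.

**Optimality.** Fast mixing would not improve Corollary 1 by more than logarithmic factors.

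**Theorem 4.** *For each integer $1\le r\le n$ there are two families of stationary chains, all exactly mixed after two steps, such that:*

1. *in the first, all chains have the same known $k\le r$;*
2. *in the second, $k\le2$ and there are at most $2^r$ possible critics $h^*$.*

*For each family there is a fixed test function $g$ such that all estimators $\hat a_t$ based on the trajectory satisfy*
$$\sup_P\ \mathbb E\,\frac1n\sum_t\big(\hat a_t-Pg(X_t)\big)^2\ge\frac r{400\,n}.$$

## 4 Generalization Machinery without Mixing

Given the unordered frames and the two endpoints, the trajectory is a random Hamiltonian path through the frames. We bound sums over such paths by permanents. We then control the law of the unordered frames using forests, whose weights are easy to integrate.

### 4.1 Permanents and forests

**Lemma 1.** *Let $R,W$ be nonnegative $n\times n$ matrices, where each column of $R$ sums to one. Let $M(t,s)=R(t,s)W(t,s)$ and $w_s=\max_tR(t,s)$. Then*
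$$e^n\operatorname{per}M\le\exp\Big(\sum_{t,s}R(t,s)\varphi(W(t,s))+3(2+\log n)\sum_sw_s\Big).$$

*Proof.* Bregman's theorem states that a zero-one matrix with column sums $j_s$ has permanent at most $\prod_s\gamma(j_s)$, where $\gamma(j)=(j!)^{1/j}$ and $\gamma(0)=0$. Write each column of $M$ as an integral of the indicators of its level sets. Multilinearity gives
$$\operatorname{per}M\le\prod_s\int_0^\infty\gamma(j_s(u))\,du,\qquad j_s(u)=\#\{t:M(t,s)>u\}.$$
From $j!\le e\,j^{j+1/2}e^{-j}$ and $e^x\le1+2x$ on $[0,1]$, we get $e\gamma(j)\le j+2+\log j$ for $j\ge1$.

Bound $2+\log j$ by $2+\log n$ when $u\le3w_s$, and by $2j$ otherwise. Then
$$e\int_0^\infty\gamma(j_s(u))du\le\sum_tR(t,s)\big[W(t,s)+2(W(t,s)-3)_+\big]+3w_s(2+\log n).$$
Since $2(w-3)_+\le(w-1)^2/4$, the bracket is at most $1+\varphi(W(t,s))$. Multiply over $s$ and use $1+x\le e^x$. ∎

**Lemma 2.** *Let each $s\in\{1,\dots,n\}$ independently point to $s'\in\{1,\dots,n\}$ with probability $A(s,s')$, and to none of these vertices with the remaining probability. Suppose that $\sum_s\max_{s'}A(s,s')\le D$. Suppose also that the row sums of $A^n$ are at most $1-e^{-\Lambda}$, where $\Lambda\ge\max\{1,\log n\}$. Then the resulting graph has no cycle with probability at least $e^{-4D\Lambda}$.*

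*Proof.* Distinct cycles of the graph are disjoint, with loops counted as cycles. Inclusion–exclusion over cycles shows that the probability equals $\det(I-A)$. This is the directed matrix-tree theorem.

The spectral radius $\varrho$ of $A$ satisfies $\varrho\le(1-e^{-\Lambda})^{1/n}\le1-e^{-2\Lambda}$. We have $\operatorname{tr}A\le D$. By Schur's inequality, the eigenvalues satisfy $\sum_i|\lambda_i|^2\le\sum_{s,s'}A(s,s')^2\le D$. Therefore
$$-\log\det(I-A)=\sum_{j\ge1}\frac{\operatorname{tr}A^j}j\le D+D\sum_{j\ge2}\frac{\varrho^{j-2}}j\le D\Big(\frac32+2\Lambda\Big)\le4D\Lambda.\qquad∎$$

### 4.2 Proving the decoupling inequality

We prove a version that also controls the frames themselves. Fix a test function $g$ and let $\bar g(x,y)=g(x,y)-Pg(x)$, so that $|\bar g|\le1$. Let $\theta=(\theta_0,\dots,\theta_{n-1})\in[-1,1]^n$ have an exchangeable law, independent of the trajectory. Define
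$$F=\mathbb E_\theta\prod_s\Big(1+\frac12\sum_t\theta_tQ'(t,s)\bar g(X_t,X_s)\Big).\tag{1}$$

**Lemma 3.** *For every nonnegative order-blind $W$,*
$$\mathbb E\Big[F\,\prod_tW(t,t+1)\,\exp\Big(-\sum_{t,s}Q'(t,s)\varphi(W(t,s))-25\Gamma\Big)\Big]\le1 .$$

*Proof.* We write the expectation as an integral over $x=(x_0,\dots,x_n)$ against $\pi^{\otimes(n+1)}$. Put $M(t,s)=Q'(t,s)W(t,s)$ and
$$Z_s=\sum_tk_m(x_t,x_s),\qquad k^\theta_{ts}=k_m(x_t,x_s)\big(1+\tfrac12\theta_t\bar g(x_t,x_s)\big),\qquad Z_s^\theta=\sum_tk^\theta_{ts}.$$
If some $Z_s$ vanishes, then every ordering of the interior frames has density zero, so we discard such $x$. We will use
$$F\prod_sZ_s=\mathbb E_\theta\prod_sZ^\theta_s,\qquad 1+Z_s^\theta\le e^\Lambda,\qquad k^\theta_{ts}/Z^\theta_s\le3Q'(t,s).$$

*Step 1: averaging over orders.* On a clipped transition, $k_m\ge1$. Hence the density of the trajectory is at most
$$e^\Lambda\prod_tQ'(t,t+1)\prod_sZ_s\prod_{t\text{ clipped}}k(x_t,x_{t+1}).$$
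The expectation is therefore at most
$$\int G(x)\prod_tM(t,t+1)\prod_{t\text{ clipped}}\big(e^{-8\Lambda}k(x_t,x_{t+1})\big)\,d\pi^{\otimes(n+1)},$$
where
$$G=\exp\Big(-\sum_{t,s} Q'(t,s)\varphi(W(t,s))-24N\Lambda\Big)\,\mathbb E_\theta\prod_sZ_s^\theta .$$

The quantities $N$, $\Lambda$ and $G$ are invariant under permutations of $x_1,\dots,x_{n-1}$. Average the integrand over these $(n-1)!$ permutations. Each gives a Hamiltonian path from $0$ to $n$, and distinct paths give distinct bijections from anchors to candidates. Since $M$ is order-blind, the products of its entries along these paths sum to at most $\operatorname{per}M$.

Let $\mathcal L$ be the family of edge sets contained in some such path. For each path, bound the product over its clipped edges by the sum of the corresponding products over all $E\in\mathcal L$. Lemma 1, with $3(2+\log n)\le9\Lambda$, now bounds the expectation by
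$$\frac{e^{-n}}{(n-1)!}\sum_{E\in\mathcal L}\mathbb E_\theta\int e^{-15N\Lambda-8|E|\Lambda}\prod_{(t,s)\in E}k(x_t,x_s)\prod_sZ_s^\theta\ d\pi^{\otimes(n+1)}.\tag{2}$$

*Step 2: comparison with forests.* Fix $E$ and $\theta$. Assign a parent to each $s\in\{1,\dots,n\}$ as follows.

- If $(t,s)\in E$, the parent of $s$ is $t$, with weight $k(x_t,x_s)$.
- Otherwise $s$ is *free*. It may choose any anchor $t$, with weight $k_{ts}^\theta$, or an extra root $*$, with weight $1$.

Let $T(x)$ be the sum, over assignments with no cycle, of the product of the weights.

Each such product has integral at most one. Indeed, a vertex $s$ with no children appears in only one factor. That factor integrates over $x_s$ to at most one, because $k_m\le k$ and $\int k(x,y)\bar g(x,y)\pi(dy)=0$. Remove $s$ and repeat. Thus
$$\int T\,d\pi^{\otimes(n+1)}\le(n+1)^n.\tag{3}$$

For a pointwise lower bound on $T$, normalize the weights at each vertex and apply Lemma 2. A choice of $0$ or $*$ counts as pointing to no vertex. We may take $D=3N+|E|$. Since $E$ has no cycle, following parents leads to $0$ or to a free vertex, and a free vertex chooses $*$ with probability at least $e^{-\Lambda}$. This takes at most $n$ steps, so the condition on $A^n$ holds. Consequently
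$$T\ge e^{-4(3N+|E|)\Lambda}\prod_{(t,s)\in E}k(x_t,x_s)\prod_{s\text{ free}}(1+Z_s^\theta)\ge e^{-12N\Lambda-5|E|\Lambda}\prod_{(t,s)\in E}k(x_t,x_s)\prod_sZ_s^\theta .$$

*Step 3: summation.* Since $e^\Lambda\ge2n$, the integrand in (2) is at most $(2n)^{-3-3|E|}T$. There are at most $n^2$ possible edges. By (3) and $n!\ge(n/e)^n$, expression (2) is at most
$$\frac{e^{-n}(n+1)^n}{(n-1)!}\,(2n)^{-3}\big(1+(2n)^{-3}\big)^{n^2}\le\frac{e^2n}{(2n)^3}\le1.\qquad∎$$

## 5 Proofs of Main Results

### 5.1 Proof of Theorem 1

For $Q'$, take $\theta=0$ in Lemma 3 and apply Markov's inequality.

For $Q$, reverse the order of the integration variables and replace $k(x,y)$ by $k(y,x)$. By invariance of $\pi$, this is again a transition density, up to a null set. The substitution exchanges $Q$ and $Q'$ and preserves $N$ and $K$. The proof of Lemma 3 used the initial law only through $p_0(x_0)\le e^\Lambda$, and its permutations fix both endpoints. It therefore applies unchanged. ∎

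### 5.2 Proof of Theorem 2

Let $\Delta=\Gamma+\log(|\mathcal H|/\delta)$. We use $O(|\mathcal H|)$ probability bounds, each at level $\delta/(C|\mathcal H|)$, and work on their intersection. We may assume $L(h)<\infty$. For nonnegative matrices, write
$$H_t^2(R,R')=\sum_s\big(\sqrt{R(t,s)}-\sqrt{R'(t,s)}\big)^2,\qquad H^2=\sum_tH_t^2 .$$

**Step 1: closeness to $Q$.** Let $R$ be nonnegative and order-blind, with entries summing to $n$. Take $W=\sqrt{R/Q}$ where $Q>0$, and $W=1$ elsewhere. Then $\sum Q\varphi(W)\le-\frac14H^2(R,Q)$, so Theorem 1 gives
$$H^2(R,Q)\le2\sum_t\log\frac{Q(t,t+1)}{R(t,t+1)}+C\Delta.\tag{4}$$
In particular,
$$H^2(\Pi_h,Q)\le2n\big(L(h)-L(h_m)\big)+C\Delta.\tag{5}$$
Next take $R=Q'$ in (4), and add the same inequality with $Q$ and $Q'$ exchanged. The logarithms cancel, leaving
$$H^2(Q,Q')\lesssim\Delta.\tag{6}$$

**Step 2: $Q'$ integrates test functions correctly.** Fix $g$ and put
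$$r_t=\sum_sQ'(t,s),\qquad b_{ts}=Q'(t,s)\bar g(X_t,X_s),\qquad e_t(g)=\sum_sb_{ts}.$$
In (1), let $\theta$ be uniform on $\{\pm1\}^n$. To bound $F$ below, change the law of $\theta$ to independent signs with means $a_t$. The relative entropy of this change is at most $\sum_ta_t^2$. Jensen's inequality, and $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, give
$$\log F\ge\frac12\sum_ta_te_t-\frac14\sum_s\Big(\sum_ta_tb_{ts}\Big)^2-\frac14\sum_{t,s}b_{ts}^2-\sum_ta_t^2 .$$
The columns of $Q'$ sum to one. Hence $\sum_s(\sum_ta_tb_{ts})^2\le\sum_ta_t^2r_t$ and $\sum b_{ts}^2\le N$. Choose $a_t=e_t/(4(1+r_t))$, which is allowed because $|e_t|\le r_t$. Then
$$\log F\ge\frac1{16}\sum_t\frac{e_t(g)^2}{1+r_t}-\frac N4 .$$
Apply Lemma 3 with $W=1$, average over $g\sim\nu$, and move this average into the exponent by Jensen's inequality. Markov's inequality yields
$$\int\sum_t\frac{e_t(g)^2}{1+r_t}\,\nu(dg)\lesssim\Delta.\tag{7}$$

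**Step 3: the kernel error.** Let $\Pi$ be any row-stochastic matrix, and abbreviate $H_t=H_t(\Pi,Q')$. If $H_t\le1$, then $\sqrt{r_t}\le2$ and $\sum_s|\Pi(t,s)-Q'(t,s)|\le3H_t$. Thus
$$\Big(\sum_s\Pi(t,s)\bar g(X_t,X_s)\Big)^2\le\frac{10\,e_t(g)^2}{1+r_t}+18H_t^2.\tag{8}$$
If $H_t>1$, then (8) holds because its left side is at most one. Take $\Pi=\Pi_h$ and combine (5)–(8). This proves the bound on $\mathrm{Err}_{\rm ker}$.

**Step 4: the critic error.** Let $u=h-h_m$ where $k>0$, and $u=0$ elsewhere. Let $a(x)$ be the lower median of $u(x,\cdot)$ under $P(x,\cdot)$, and set
$$g(x,y)=\min\{1,(u(x,y)-a(x))^2\}.$$
Any difference involving $-\infty$ is counted as infinite.

We first pass from fresh successors to the frames. Take $\theta\equiv-1$ in (1), and put
$$\alpha_s=\sum_tQ'(t,s)Pg(X_t),\qquad \beta_s=\sum_tQ'(t,s)g(X_t,X_s).$$
Both lie in $[0,1]$, so
$$\log F=\sum_s\log\Big(1+\frac{\alpha_s-\beta_s}2\Big)\ge\frac14\sum_s(\alpha_s-3\beta_s).$$
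By Lemma 3, $\sum_tr_tPg(X_t)\lesssim\sum_s\beta_s+\Delta$. Now use $1\le2r_t+2H_t^2(Q,Q')$, the entrywise bound $Q'\le2Q+2(\sqrt Q-\sqrt{Q'})^2$, and (6). This gives
$$\sum_tPg(X_t)\lesssim\sum_{t,s}Q(t,s)g(X_t,X_s)+\Delta.\tag{9}$$

Call row $t$ *regular* if $Q(t,\cdot)$ gives mass at least $1/4$ to each of $\{u\ge a(X_t)\}$ and $\{u\le a(X_t)\}$. Each of these sets has probability at least $1/2$ under $P(X_t,\cdot)$. Apply (6)–(8) to their indicators, with $\Pi=Q$. It follows that only $O(\Delta)$ rows are irregular.

On the support of row $t$, we have $\Pi_h(t,s)=Q(t,s)e^{u(X_t,X_s)-c_t}$ for some real $c_t$. Since $(e^{v/2}-1)^2\ge\frac17\min\{1,v^2\}$,
$$\sum_sQ(t,s)\min\{1,(u(X_t,X_s)-c_t)^2\}\le7H_t^2(\Pi_h,Q).$$
In a regular row, a quarter of the mass lies at least as far from $c_t$ as $a(X_t)$ does. Hence $\min\{1,(a(X_t)-c_t)^2\}\le28H_t^2(\Pi_h,Q)$. By the triangle inequality, the row contributes at most $70H_t^2(\Pi_h,Q)$ to the sum on the right of (9). Therefore
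$$\sum_tPg(X_t)\lesssim H^2(\Pi_h,Q)+\Delta .$$

It remains to replace $h_m$ by $h^*$. This costs at most $\sum_tv_t$, where $v_t$ is the conditional probability, given $X_t$, that the next transition is clipped. The usual exponential supermartingale gives $\mathbb E\exp((1-e^{-1})\sum_tv_t-K)\le1$. Thus $\sum_tv_t\lesssim\Delta$, and (5) completes the proof. ∎

### 5.3 Proof of Theorem 3

Let $S_s(y)=\sum_{t<s}k_m(X_t,y)$. Then
$$\max_tQ'(t,s)\le\min\{1,m(X_s)/S_s(X_s)\}.$$
Let $\xi_s$ equal the right side if $X_s\in V$ and the transition into $X_s$ is not clipped. Set $\xi_s=0$ otherwise. These variables are adapted and lie in $[0,1]$. Their conditional means sum to at most
$$\int_V\sum_s(S_s-S_{s-1})\min\Big\{1,\frac m{S_s}\Big\}d\pi\le\int_V\int_0^{nm}\min\Big\{1,\frac mz\Big\}dz\,d\pi=\mathrm{vol}(V)(1+\log n).$$
Since $e^\xi\le1+2\xi$ on $[0,1]$,
$$\mathbb E\exp\Big(\sum_s\xi_s-2\,\mathrm{vol}(V)(1+\log n)\Big)\le1 .$$
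With probability at least $1-\delta/2$, the contribution of $Q'$ to $N$ is therefore at most
$$2\,\mathrm{vol}(V)(1+\log n)+n_{\rm out}+K+\log(2/\delta).$$

For $Q$, apply the same argument to the time reversal of the stationary chain. Our trajectory has density $p_0(X_0)\le e^\Lambda$ relative to the stationary one, which adds $\Lambda$ to the bound. Sum the two contributions. ∎

Corollary 2 and Theorem 4 are proved in the appendix, which also treats two other losses.

## 6 Conclusion

For Markov data, contrastive learning with negatives from the same trajectory does not require mixing. Its worst-case error is governed by the size of the critic class and the information shared by consecutive frames. The two-step mixing examples of Theorem 4 show that both terms are needed.

Three limitations remain. The guarantees concern visited anchors and assume that a small training loss has been found. The proof uses the Markov property of the observed frames, so it does not cover general hidden Markov models. Finally, the bound for diffusions is exponential in dimension. Theorem 4 shows that exponential dependence on the information is unavoidable when $\pi$ is unrestricted, but methods that exploit further structure may do better.

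## A Omitted proofs

### A.1 Proof of Corollary 2 (Langevin diffusions)

Let $p_\tau(x,y)$ be the transition density with respect to Lebesgue measure. We first show $p_\eta\le(C/\eta)^{d/2}$ by the method of Nash (1958).

Let $u_\tau$ be either $p_\tau(x,\cdot)$ or $p_\tau(\cdot,y)$. The forward and backward equations give, in both cases,
$$\|u_\tau\|_1\le e^{L_0d\tau},\qquad\frac d{d\tau}\|u_\tau\|_2^2=-2\|\nabla u_\tau\|_2^2+\int\operatorname{tr}(\nabla^2f)\,u_\tau^2 .$$
Nash's inequality states that $\|u\|_2^{2+4/d}\le(C/d)\|\nabla u\|_2^2\|u\|_1^{4/d}$. For $L_0\tau\le1$, the function $z=e^{-L_0d\tau}\|u_\tau\|_2^2$ therefore satisfies $z'\le-c\,d\,z^{1+2/d}$, with an absolute $c>0$. Hence $\|u_\tau\|_2^2\le(C/\tau)^{d/2}$. The claim follows from $p_\eta(x,y)\le\|p_{\eta/2}(x,\cdot)\|_2\|p_{\eta/2}(\cdot,y)\|_2$.

Take $m(y)=(C/\eta)^{d/2}e^{f(y)}$. Invariance of the density $e^{-f}$ gives $m\ge1$. By reversibility, $k(x,y)=p_\eta(x,y)e^{f(y)}$ is symmetric, so $k_m=k$ and $K=0$. Also $p_0\le m$. If all frames lie in $V$, then $\Lambda\le\Lambda_V$ and $n_{\rm out}=0$. Since $\mathrm{vol}(V)=(C/\eta)^{d/2}|V|$, Theorems 2 and 3 give the result. ∎

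### A.2 Proof of Theorem 4 (lower bound)

Let $\epsilon=\frac1{10}\sqrt{r/n}$ and $\mu_1,\dots,\mu_r\in\{\frac12-\epsilon,\frac12+\epsilon\}$.

In the first family, states are triples $(i,j,b)\in[r]^2\times\{0,1\}$. The chain moves from $(i,j,b)$ to $(j,j',b')$, where $j'$ is uniform and $b'$ is an independent Bernoulli$(\mu_j)$ bit. It is exactly stationary after two steps, and
$$k\big((i,j,b),(i',j',b')\big)=r\,\mathbf 1\{i'=j\}$$
for every $\mu$. Let $g$ be the bit of the successor, so that $Pg(i,j,b)=\mu_j$.

Draw the $\mu_j$ independently and uniformly. Fix $t$, and let $j$ be the second coordinate of $X_t$. The index sequence is independent of $\mu$. The number of observed bits drawn with parameter $\mu_j$ has mean $1+n/r\le2n/r$. With probability at least $1/2$, it is at most $4n/r$.

Condition on such an index sequence and on the other parameters. Each of these bits contributes relative entropy at most $10\epsilon^2$ between the two values of $\mu_j$. By Pinsker's inequality, the two laws of the data are within total variation $1/2$. The conditional Bayes squared error is thus at least $\epsilon^2/2$. Averaging gives $\epsilon^2/4=r/(400n)$.

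For the second family, erase the coordinate $i$. The process $(j,b)$ is again Markov and mixes in two steps. Its density $k$ is a ratio of two numbers in $[0.4,0.6]$, so $k\le2$. There are at most $2^r$ such densities. The target $Pg$ is unchanged and the learner sees less, so the same lower bound holds. ∎

### A.3 Other contrastive losses

**A fixed number of negatives.** For an anchor $t$ and candidates $s_0,\dots,s_J$, let $q_h(i)\propto e^{h(X_t,X_{s_i})}$ be the softmax on this list. Let $L_J(h)$ be the average of $-\log q_h(0)$ over $t$ and over independent uniform $s_1,\dots,s_J$, with $s_0=t+1$. Let $D_J(h)$ be the corresponding average of $\sum_i(\sqrt{q_h(i)}-\sqrt{q_{h_m}(i)})^2$, with $s_0\sim Q(t,\cdot)$ instead.

**Proposition 1.** *For each $J\ge1$, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*
$$D_J(h)\le2\big(L_J(h)-L_J(h_m)\big)+C\,\frac{\Gamma+\log(|\mathcal H|/\delta)}n .$$

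*Proof.* Where $Q(t,s)>0$, let $W(t,s)=\exp\big(\frac12\mathbb E\log(q_h(0)/q_{h_m}(0))\big)$, with $s_0=s$. Set $W=1$ elsewhere. This matrix is order-blind. Since $\varphi$ is increasing and convex on $[0,\infty)$, we have $\varphi(W)\le\mathbb E\varphi(\sqrt{q_h(0)/q_{h_m}(0)})$.

When $s_0\sim Q(t,\cdot)$, the law of the list is $q_{h_m}(0)$ times a symmetric function of the list. Averaging over the position of $s_0$ gives $\sum Q\varphi(W)\le-nD_J(h)/4$, as in the derivation of (4). Apply Theorem 1 and a union bound. ∎

**The square loss.** Consider the binary task of Liu et al. (2021), with negatives taken from the trajectory. For a classifier $a:\mathcal X^2\to[0,1]$, write $a_{ts}=a(X_t,X_s)$ and define
$$L_{\rm sq}(a)=\frac1n\sum_t\Big[(1-a_{t,t+1})^2+\frac1n\sum_sa_{ts}^2\Big],\qquad a^\circ_{ts}=\frac{nQ(t,s)}{1+nQ(t,s)},$$
$$D(a)=\frac1n\sum_{t,s}\Big(Q(t,s)+\frac1n\Big)(a_{ts}-a^\circ_{ts})^2 .$$

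**Proposition 2.** *If $\hat a$ minimizes $L_{\rm sq}$ over a finite class $\mathcal A$, then with probability at least $1-\delta$,*
$$D(\hat a)\le3\min_{a\in\mathcal A}D(a)+C\,\frac{\Gamma+\log(|\mathcal A|/\delta)}n .$$

*Proof.* Let $\xi=(1-a)^2-(1-a^\circ)^2$ entrywise. Then $|\xi|\le1$ and $\xi^2\le4(a-a^\circ)^2$. Apply Theorem 1 to $W=e^{\pm\xi/8}$, using $\varphi(e^x)\le x+x^2$ for $|x|\le1/8$. Since
$$\sum_{t,s}\Big[Q\xi+\frac{a^2-(a^\circ)^2}n\Big]=nD(a),$$
we obtain, simultaneously for all $a\in\mathcal A$,
$$\big|L_{\rm sq}(a)-L_{\rm sq}(a^\circ)-D(a)\big|\le\frac12D(a)+C\,\frac{\Gamma+\log(|\mathcal A|/\delta)}n .$$
Comparing $\hat a$ with a minimizer of $D$ proves the claim. ∎

The target $a^\circ$ depends on the empirical normalizer $\frac1n\sum_sk_m(X_t,X_s)$, which need not be close to one before the chain mixes. A binary classifier has to learn this factor, whereas it cancels in the InfoNCE softmax.
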